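# The Price of Compositional Generalization Is Linear in the Rank of the Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional reinforcement learning solves a long task by running one option per subtask. An option does not know which subtasks come later, so the composition can cost much more than a policy designed for the whole task. We determine how large this loss must be when subtasks are goal sets in a common communicating Markov decision process. If the transition matrix has rank $d$, then one set of stationary options completes *every* task at $O(d)$ times the optimal expected cost for that task, plus an additive constant. The factor is independent of the numbers of states, actions and subtasks, and of the task length. It is optimal up to a constant, even among controllers with unlimited memory. A random set of options with the same guarantee can be computed in polynomial time. The proof shows that the trajectory of a single stationary policy contains the trajectory of any other policy as a subsequence, with slowdown $O(d)$. Its main ingredient is a new hitting-time inequality for nonreversible Markov chains.

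## 1 Introduction

The appeal of compositional reinforcement learning (RL) is that options are built once and reused in tasks that were never seen in training. The difficulty is that an option can finish in a state from which later subtasks are expensive. Jothimurugan, Hsu, Bastani and Alur (2023) address this by optimizing options against the worst sequence of subtasks. They relax that objective to a Markov game and give algorithms that solve the game.

This leaves open how much is lost by reusing options at all. A worst-case value is determined by the hardest task and says little about the others. We ask for more: on each task, the options should be competitive with the best policy that knows the entire task in advance.

For deterministic motion among $n$ states, this is a classical question about online algorithms, and its answers grow with $n$. In RL, motion is random and the number of states is enormous. A useful answer must depend on a structural parameter, and a standard choice is the rank of the transition matrix.

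We show that the rank determines the answer. Our contributions are:

- (i) a set of options with competitive ratio $O(d)$ in every communicating MDP of rank $d$, for arbitrary goal sets;
- (ii) an analogue of Foster's network theorem in which the rank replaces the number of states;
- (iii) a polynomial-time planning algorithm;
- (iv) a matching lower bound, and a proof that no bound in terms of the rank holds against the adversary of the Markov game.

**Motivating example.** A household robot receives requests such as "go anywhere within reach of the sink". Where it stops affects the cost of later requests. Suppose its next pose $s'$ has probability proportional to $\exp(-\|s'-m(s,a)\|/\varepsilon)$, where $m$ is an arbitrary nominal model. Our bound is then proportional to the number of sets of diameter $\varepsilon$ needed to cover the range of $m$. It does not grow when the pose space is discretized more finely, and it applies to goals much smaller than the noise.

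## 2 Problem Formulation

An MDP is a tuple $\mathcal M=(S,A,P,c,\eta)$ with finite state and action sets, transition probabilities $P(s'\mid s,a)$, costs $c(s,a)>0$ and initial distribution $\eta$. We write $e=(s,a)$ for a state-action pair and $P_e$ for its next-state distribution. We assume that $\mathcal M$ is *communicating*: every state can be reached from every other state.

A *strategy* chooses actions and decides when to stop, using its history and private randomness. Let $B$ be such that, from every state, some strategy stops with distribution $\eta$ at expected cost at most $B$. Such a $B$ exists by Lemma A.6. If there is a reset action, its largest cost will do.

A *subtask* $\sigma$ is a nonempty goal set $F_\sigma\subseteq S$, and a *task* is a finite sequence $\tau=\sigma_1\cdots\sigma_k$. A run completes $\tau$ if it visits $F_{\sigma_1},\dots,F_{\sigma_k}$ at times $t_1\le\dots\le t_k$. Let $\mathrm{OPT}(\tau)$ be the infimum of the expected cost over strategies that start from $\eta$ and complete $\tau$ almost surely.

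This is an undiscounted version of the multi-task MDP of Jothimurugan et al., with a shared running cost and no jumps between subtasks. Section 5 shows that neither of the last two restrictions can be dropped.

An *online controller* learns each subtask only after completing the previous one. A *set of options* $\Pi=\{\pi_\sigma\}$ is the special case that follows a stationary stochastic policy $\pi_\sigma$ until the state is in $F_\sigma$. A controller is *$\rho$-competitive* if, on every fixed task, its expected cost is at most $\rho\,\mathrm{OPT}(\tau)$ plus a constant independent of $\tau$.

Our bounds use a parameter that is at most the rank. Define
$$\dim(\mathcal M)=\sup_p\ \sum_e p_e\max_{s'}\frac{P_e(s')}{\sum_{e'}p_{e'}P_{e'}(s')}\ \ge 1,$$
where $p$ ranges over distributions of full support on $S\times A$.

**Lemma 2.1.** *If a nonnegative matrix $\tilde P$ of rank $d$ satisfies $\tilde P\le P\le\beta\tilde P$ entrywise, then $\dim(\mathcal M)\le\beta d$. In particular, $\dim(\mathcal M)\le\operatorname{rank}P$.*

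In the motivating example, rows whose nominal poses lie in the same set of diameter $\varepsilon$ agree up to a factor $\exp(2)$. Their entrywise minimum gives the corresponding rows of $\tilde P$.

## 3 Reduction to a Hitting-Time Inequality

Throughout, $C_0$, $C_1=2C_0+5$ and $C=2C_1+2$ are absolute constants. Proofs are deferred to Appendix A. Our main result is the following.

**Theorem 3.1.** *Let $\dim(\mathcal M)\le d$. There is a set of options, one for every nonempty subset of $S$, whose expected cost on every task $\tau$ is at most*
$$Cd\,\big(\mathrm{OPT}(\tau)+B\big).$$

The options all use the same policy and differ only in where they terminate. That policy has a stronger property.

**Theorem 3.2.** *Let $\dim(\mathcal M)\le d$. There is a stationary policy $\pi$ with the following property. Consider any strategy started from $\eta$, with run $s_0,\dots,s_N$ and expected cost $J<\infty$. It can be coupled with a run $s'_0,s'_1,\dots$ of $\pi$ so that*
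$$s'_{t_k}=s_k\quad\text{for some times }0=t_0<t_1<\dots<t_N,$$
*and the first $t_N$ steps of $\pi$ have expected cost at most $Cd(J+B)$.*

The same policy is therefore competitive for every specification that is preserved when extra states are inserted into a run. Examples are partially ordered subtasks, choices among alternative plans, and coverage tasks.

### 3.1 Imitation Prices

Let $\pi$ be a stationary policy of full support. Write $P^\pi$ for its transition matrix, $c^\pi$ for its expected one-step cost, and $V_j(s)$ for its expected cost of reaching $j$ from $s$. Define the *price* of $e=(s,a)$ by
$$\Gamma_\pi(e)=c^\pi(s)+\max_{j\in S}\,(P^\pi_s-P_e)V_j .$$
By stopping $\pi$ at a suitable random time, we can reproduce the effect of action $a$ at this price (Lemma A.6).

A fixed-point argument reduces Theorem 3.2 to showing that each policy can cheaply imitate *itself*: under its stationary distribution, its average price should be $O(d)$ times its average cost. This is a statement about Markov chains.

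### 3.2 The Inequality

Let $Q$ be an irreducible transition matrix on a finite set $\Omega$, with stationary distribution $f$. Let $T_j(x)$ be the expected time to hit $j$ from $x$, with $T_j(j)=0$. Define
$$\vec D(x,y)=\max_j\big(QT_j(x)-QT_j(y)\big),\qquad D(x,y)=\vec D(x,y)+\vec D(y,x).$$
Thus $D(x,y)$ is the commute time between the *distributions* $Q(x,\cdot)$ and $Q(y,\cdot)$, in the sense of optimal stopping rules. Finally, set
$$\lambda(x)=\max_y\frac{Q(x,y)}{f(y)},\qquad \Lambda=\sum_xf(x)\lambda(x)\ge1 .$$

**Theorem 3.3.** *For a stationary transition $(X_0,X_1)$ of any such chain,*
$$\mathbb E\,D(X_0,X_1)\le C_0\Lambda .$$

For ordinary commute times between states, the corresponding average is at most $2(|\Omega|-1)$ (Foster, 1949; Tetali, 1999). Equality holds for reversible chains, including those of rank one, so passing to distributions is essential.

One also cannot apply the classical theorem to a small set of latent states. The number of latent states is the nonnegative rank, which is unbounded already at rank three (Beasley and Laffey, 2009).

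**Idea of the proof.** A spectral argument bounds typical fluctuations of hitting times. It gives only a $1/t$ tail, which does not control the mean. To handle rare large fluctuations, we draw two independent predecessors of a state and rank them by a rule that does not depend on the target $j$. For one ordering, a bound on the flow across a level set controls the fluctuation. The other ordering has conditional probability at most $1/2$, and its contribution can be absorbed into the left-hand side.

## 4 Planning Algorithm

The fixed-point argument does not give an efficient algorithm. We obtain one by drawing the policy at random once, before the task begins.

A *circulation* is a vector $p\ge0$ on $S\times A$ with $\sum_ap_{s,a}=\sum_ep_eP_e(s)$ for all $s$. Let $\mathcal Y$ be the polytope of circulations with $p\cdot c=1$. A circulation of full support defines the policy $\pi_p(a\mid s)\propto p_{s,a}$. Let $p^\circ\in\mathcal Y$ be the rescaled stationary distribution of the uniform policy. It has full support because $\mathcal M$ is communicating.

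> **Algorithm 1** (input: $\mathcal M$ and an integer $d\ge\dim(\mathcal M)$, such as the rank)
>
> 1. Run the ellipsoid method over $\mathcal Y$. At each query point $q\in\mathcal Y$:
>    - record the policy $\pi=\pi_{(q+p^\circ)/2}$;
>    - compute $\hat\Gamma_\pi(e)=c(e)\lceil\Gamma_\pi(e)/c(e)\rceil$;
>    - return the cut $\{q':q'\cdot\hat\Gamma_\pi\ge Cd\}$.
> 2. Find a distribution $w$ on the recorded policies that minimizes $\max_{q\in\mathcal Y}\sum_\pi w_\pi\,q\cdot\hat\Gamma_\pi$.
> 3. Draw $\pi\sim w$ and use it in every option.

**Theorem 4.1.** *On rational input, Algorithm 1 computes $w$ in polynomial time. On every task $\tau$, its options have expected cost at most $Cd(\mathrm{OPT}(\tau)+B)$.*

## 5 Lower Bounds

The next theorem shows that the ratio is tight and explains the choices made in the model.

**Theorem 5.1.**

*(a) For every $d\ge4$, there is an MDP of rank at most $d$ in which every online controller has ratio at least $d/4$.*

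*(b) For every even $n$, there is an $n$-state MDP of rank one, with a family of subtasks, such that a set of options pays at most $4k/n+2$ in expectation on every fixed task of length $k$. An adversary who sees the state before choosing each subtask forces every controller to pay at least $k$.*

*(c) With three states, the best ratio of deterministic options can be arbitrarily large.*

*(d) With three states, the best ratio of online controllers can be arbitrarily large if either jumps or running costs depend on the subtask.*

Theorem 3.1 and part (a) show that the optimal ratio at rank $d$ is $\Theta(d)$. Part (b) shows that the Markov game relaxation can lose a factor proportional to $|S|$ even at rank one.

## 6 Related Work

**Options and compositional RL.** Options were introduced by Sutton et al. (1999). Our starting point is the model of Jothimurugan et al. (2023), whose guarantees concern the value of their Markov game. Recent work gives sample complexity bounds for hierarchical RL (Jonsson et al., 2026) and for learning many rewards at once (Chen and Zhang, 2026). The loss studied here remains even when the model is known exactly.

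**Task systems.** For deterministic motion among $n$ states, Borodin et al. (1992) proved a ratio of $2n-1$ for symmetric costs and $O(n^2)$ in general. For symmetric costs, the worst-case randomized ratio is $\Theta(\log^2n)$ (Bubeck et al., 2021, 2023). Sellke (2020) and Argue et al. (2020) obtain ratios linear in the dimension for convex requests, again with deterministic motion. We know of no earlier competitive bound in terms of the rank of an MDP.

**Random walks.** The closest work in method is that of Coppersmith et al. (1993), who design memoryless online algorithms from hitting costs and Foster's theorem, and its nonreversible continuation by Tetali (1999). We take from them the idea of charging a random walk to the moves of an optimal solution. Their bounds are at least linear in the number of states. The stopping rule in Lemma A.6 is that of Lovász and Winkler (1995).

**Low-rank MDPs.** Exploration in low-rank MDPs uses small sets of policies that cover the reachable states (Agarwal et al., 2020; Mhammedi et al., 2023). Theorem 3.2 covers entire trajectories, in order. Our parameter $\dim(\mathcal M)$ is a total sensitivity in the sense of Langberg and Schulman (2010). Algorithm 1 uses the "ellipsoid against hope" method of Papadimitriou and Roughgarden (2008).

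## 7 Conclusions

For goal-reaching subtasks in a shared environment of rank $d$, the worst-case price of reusing options instead of planning for each task is $\Theta(d)$. The model must be known, and our constant is large and unoptimized. The result does not cover the coordinate-change jumps in the benchmarks of Jothimurugan et al., and by Theorem 5.1(d) an extension to jumps needs further assumptions. Learning the policy from samples is a natural next question.

## References

- Agarwal, Kakade, Krishnamurthy, Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- Argue, Gupta, Guruganesh, Tang. Chasing convex bodies with linear competitive ratio. SODA, 2020.
- Beasley, Laffey. Real rank versus nonnegative rank. Linear Algebra Appl., 2009.
- Borodin, Linial, Saks. An optimal on-line algorithm for metrical task system. JACM, 1992.
- Bubeck, Coester, Rabani. The randomized $k$-server conjecture is false! STOC, 2023.
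- Bubeck, Cohen, Lee, Lee. Metrical task systems on trees via mirror descent and unfair gluing. SIAM J. Comput., 2021.
- Chen, Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
- Coppersmith, Doyle, Raghavan, Snir. Random walks on weighted graphs and applications to on-line algorithms. JACM, 1993.
- Foster. The average impedance of an electrical network. Reissner Anniversary Volume, 1949.
- Gonzalez. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci., 1985.
- Grötschel, Lovász, Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Jonsson, Kaufmann, Tedeschi, Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.
- Jothimurugan, Hsu, Bastani, Alur. Robust subtask learning for compositional generalization. ICML, 2023.
- Langberg, Schulman. Universal $\varepsilon$-approximators for integrals. SODA, 2010.
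- Lovász, Winkler. Efficient stopping rules for Markov chains. STOC, 1995.
- Mhammedi, Block, Foster, Rakhlin. Efficient model-free exploration in low-rank MDPs. NeurIPS, 2023.
- Papadimitriou, Roughgarden. Computing correlated equilibria in multi-player games. JACM, 2008.
- Sellke. Chasing convex bodies optimally. SODA, 2020.
- Sutton, Precup, Singh. Between MDPs and semi-MDPs. Artificial Intelligence, 1999.
- Tetali. Design of on-line algorithms using hitting times. SIAM J. Comput., 1999.

## A Proofs

### A.1 Definitions

Sections A.1–A.3 concern the chain of Theorem 3.3. For a function $g$ on $\Omega$, write
$$\mathbb Eg=\sum_xf(x)g(x),\qquad \|g\|^2=\mathbb Eg^2,\qquad \mathcal E(g)=\tfrac12\mathbb E\big(g(X_1)-g(X_0)\big)^2 .$$
We have $\mathcal E(g)\le2\|g\|^2$ and, by Jensen's inequality, $\|g-Qg\|^2\le2\mathcal E(g)$. The reversed chain is $Q^*(x,y)=f(y)Q(y,x)/f(x)$.

Since $h-Qh$ always has mean zero, the set
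$$\mathcal H=\{h:\mathbb E(h-Qh)_+\le1\}=\{h:\mathbb E|h-Qh|\le2\}$$
is convex, symmetric and invariant under adding constants.

For nonempty $U\subseteq\Omega$, let $T_U$ be the expected hitting time of $U$. The function $T_U-QT_U$ equals $1$ off $U$ and $-QT_U$ on $U$. Hence $T_U\in\mathcal H$ and $T_U\le1+QT_U$. Taking the mean gives Kac's formula:
$$\mathbb E\big[\mathbf 1(X_0\in U)\,T_U(X_1)\big]=1-f(U)\le1.\tag{1}$$

Let $r(x,y)$ be the least nonnegative constant such that, for all $g$,
$$\sum_{x',y'}Q(x,x')Q(y,y')\big(g(x')-g(y')\big)^2\le r(x,y)\,\mathcal E(g).$$
It is symmetric and satisfies $r(x,z)\le2r(x,y)+2r(y,z)$, including when $x=z$. Put $R=\mathbb E\,r(X_0,X_1)$.

Call $h$ *centered at $x$* if $Q(x,\{h\le0\})\ge1/2$. Define
$$\ell(x)=\max\{Q(h_+)(x):h\in\mathcal H\text{ is centered at }x\},\qquad L=\mathbb E\ell .$$
The maximum exists. Indeed, we may restrict to functions for which $0$ is a median under $Q(x,\cdot)$, and by irreducibility these form a compact subset of $\mathcal H$.

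### A.2 Necessary Lemmas

We first express $D$ in terms of $\mathcal H$.

**Lemma A.1.** *$D(x,y)=\max_{h\in\mathcal H}|Qh(x)-Qh(y)|$. In particular, $D$ is a pseudometric.*

*Proof.* We have $(I-Q)T_j=1-\mathbf 1_j/f(j)$. A function $h$ is in $\mathcal H$ exactly when $h-Qh=(\alpha-\beta)/f$ for some probability vectors $\alpha,\beta$. In that case $h=\sum_j\beta_jT_j-\sum_k\alpha_kT_k$ up to a constant. So, modulo constants, $\mathcal H$ is the convex hull of the functions $T_j-T_k$. Maximizing over $j$ and $k$ gives the claim. ∎

The next lemma bounds the flow across a level set.

**Lemma A.2.** *Let $h\in\mathcal H$.*

*(i) For every $t$, $\ \mathbb E[\mathbf 1(Qh(X_0)\le t)\,(h(X_1)-t)_+]\le1$.*

*(ii) For $t>0$, the function $g=\min(h_+,t)$ satisfies $\mathcal E(g)\le t$.*

*Proof.* (i) The function $Q((h-t)_+)-(Qh-t)_+$ is nonnegative by Jensen's inequality, and it equals $Q((h-t)_+)$ wherever $Qh\le t$. By stationarity its mean is
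$$\mathbb E[(h-t)_+-(Qh-t)_+]\le\mathbb E(h-Qh)_+\le1.$$

(ii) Let $\psi(u)=\min(u_+,t)$, and let $\Psi$ be an antiderivative. Since $\psi$ is nondecreasing and 1-Lipschitz,
$$\Psi(v)-\Psi(u)\ge\psi(u)(v-u)+\tfrac12\big(\psi(v)-\psi(u)\big)^2.$$
Set $u=h(X_0)$ and $v=h(X_1)$, and take expectations. This gives $\mathcal E(g)\le\mathbb E[g\,(h-Qh)]\le t$. ∎

We now prove the quadratic version of the theorem.

**Lemma A.3.** *$R\le368\Lambda$.*

*Proof.* Let $(\phi_i)$ be an orthonormal basis of the mean-zero functions that diagonalizes $\mathcal E$. Put $\mu_i=\mathcal E(\phi_i)=1-\mathbb E[\phi_iQ\phi_i]>0$ and
$$\rho(x,y)=\sum_i\big(Q\phi_i(x)-Q\phi_i(y)\big)^2/\mu_i .$$
By Cauchy–Schwarz, $(Qg(x)-Qg(y))^2\le\rho(x,y)\mathcal E(g)$ for all $g$.

We claim that $\mathcal E(Q\phi_i)/\mu_i\le36\|Q\phi_i\|^2$. If $\mu_i\ge1/2$, this follows from $\mathcal E(g)\le2\|g\|^2$. Otherwise $\|Q\phi_i\|\ge1/2$, and it follows from
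$$\mathcal E(Qg)^{1/2}\le\mathcal E(g)^{1/2}+\sqrt2\,\|g-Qg\|\le3\,\mathcal E(g)^{1/2}.$$
Bessel's inequality now gives
$$\mathbb E\rho(X_0,X_1)\le72\sum_i\|Q\phi_i\|^2\le72\sum_{x,y}\frac{f(x)Q(x,y)^2}{f(y)}\le72\Lambda .$$

Write $g(x')-Qg(x)=(g-Qg)(x')+(Qg(x')-Qg(x))$, and use $Q(x,\cdot)\le\lambda(x)f$ on the first term. The variance of $g$ under $Q(x,\cdot)$ is then at most
$$\Big(4\lambda(x)+2\sum_{x'}Q(x,x')\rho(x,x')\Big)\mathcal E(g).$$
The sum defining $r(x,y)$ consists of two such variances and $(Qg(x)-Qg(y))^2$. Hence $R\le8\Lambda+5\,\mathbb E\rho(X_0,X_1)\le368\Lambda$. ∎

These two lemmas yield a tail bound.

**Lemma A.4.** *If $h\in\mathcal H$ is centered at $x$, then for all $y$ and all $t>0$,*
$$Q(y,\{h\ge t\})\le 2r(x,y)/t,\tag{2}$$
$$Q(h_+)(y)\le4r(x,y)+\ell(y).\tag{3}$$
*Moreover, for all $x$ and $y$,*
$$D(x,y)\le4r(x,y)+\ell(x)+\ell(y).\tag{4}$$

*Proof.* Apply the definition of $r$ to $\min(h_+,t)$. By Lemma A.2(ii),
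$$\tfrac12Q(y,\{h\ge t\})\,t^2\le r(x,y)\,t,$$
which is (2). It follows that $h-t$ is centered at $y$ for every $t>4r(x,y)$, which gives (3).

For (4), shift any $h\in\mathcal H$ so that $0$ is a median under $Q(x,\cdot)$. Then $h$ and $-h$ are both centered at $x$. Bound $Qh(y)$ by (3), bound $-Qh(x)$ by $\ell(x)$, and apply Lemma A.1. ∎

It remains to bound $L$. Give each state a local scale and a neighborhood:
$$\kappa(x)=1+\ell(x)+2\sum_y\big(Q(x,y)+Q^*(x,y)\big)D(x,y),\qquad N_x=\{y:D(x,y)\le\kappa(x)\}.$$
By (4),
$$\mathbb E\kappa\le1+9L+16R.\tag{5}$$
Markov's inequality gives $Q(x,N_x)\ge1/2$ and $Q^*(x,N_x)\ge1/2$.

Let $b_x=T_{N_x}$. This function is in $\mathcal H$ and is centered at $x$, so $Qb_x(x)\le\ell(x)$. Therefore
$$b_x(w)\le1+Qb_x(w)\le\kappa(x)+D(x,w).\tag{6}$$
The strong Markov property and Lemma A.1 give
$$T_j\le b_x+\max_{N_x}T_j\le b_x+1+QT_j(x)+\kappa(x).$$
Applying $Q$ at $y$ and maximizing over $j$, we obtain
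$$\vec D(y,x)\le Qb_x(y)+2\kappa(x).\tag{7}$$

Draw $W\sim f$, and then draw $X$ and $Y$ independently from $Q^*(W,\cdot)$. Both $(X,W)$ and $(Y,W)$ are stationary transitions. Call a pair $(x,y)$ *far* if $D(x,y)>16\max(\kappa(x),\kappa(y))$, and *near* otherwise.

**Lemma A.5.** *$\mathbb E[b_X(W);\ (X,Y)\text{ far}]\le2\Lambda+340R$.*

*Proof.* The measure $\nu(y)=f(y)\lambda(y)$ has total mass $\Lambda$ and dominates every row of $Q^*$. Thus $\nu(N_x)\ge1/2$ for every $x$.

Scan the states in increasing order of $\kappa$, and keep a state if its neighborhood is disjoint from those already kept. The resulting set $Z$ has at most $2\Lambda$ points, and every $x$ is within distance $2\kappa(x)$ of $Z$.

List $Z$ as $z_1,z_2,\dots$, each time choosing a point farthest from those already listed (Gonzalez, 1985). Let $\delta_i$ be the distance from $z_i$ to the earlier points, with $\delta_1=\infty$. The sequence $(\delta_i)$ is nonincreasing. For $i\ge2$, put
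$$U_i=\{w:D(w,z_i)\le10\delta_i\}.$$

Consider a far pair $(x,y)$ with $\Delta=D(x,y)$. Both points are within $\Delta/8$ of $Z$. Every point of $Z$ is in turn within $\Delta/8$ of some $z_i$ with $\delta_i>\Delta/8$. So $x$ and $y$ are each within $\Delta/4$ of such a point, and the distance between these two points lies in $[\Delta/2,3\Delta/2]$.

Let $z_i$ be the later of the two. Then
$$\Delta/8<\delta_i\le3\Delta/2,\qquad D(x,z_i)\le5\Delta/4 .$$
In particular, $x\in U_i$. By (6), on $U_i$ we have $b_x\le\Delta/16+5\Delta/4+15\Delta\le17\Delta$. The strong Markov property gives $b_x\le T_{U_i}+17\Delta$ everywhere. Hence, for every far pair and every $w$,
$$b_x(w)\le\sum_{i\ge2}\mathbf 1(x\in U_i)\,T_{U_i}(w)+17D(x,y).$$

Evaluated at $(X,W)$, the sum has expectation at most $|Z|\le2\Lambda$ by (1). For a far pair, (4) gives $D\le4r+D/8$, so $D\le5r$. Finally,
$$\mathbb E\,r(X,Y)\le2\,\mathbb E\,r(X,W)+2\,\mathbb E\,r(W,Y)=4R.\qquad∎$$

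### A.3 Proof of Theorem 3.3

For each $x$, let $h_x$ attain $\ell(x)$, and put $t_x=17\kappa(x)$. Then
$$L=\mathbb E\,(h_X(W))_+,\qquad Qh_x(x)\le\ell(x)\le\kappa(x).$$

Given $X=x$, the pair $(Y,W)$ has law
$$Q(x,w)Q^*(w,y)\le\lambda(x)f(y)Q(y,w).$$
So Lemma A.2(i) implies that, for any constant $m>0$ and any functions $u_x\in m\mathcal H$,
$$\mathbb E\big[(u_X(W)-t_X)_+;\ Qu_X(Y)\le t_X\big]\le m\Lambda .\tag{8}$$

Define three events:

- $E_1$: the pair $(X,Y)$ is near and $\kappa(Y)\le\kappa(X)$;
- $E_2$: the pair $(X,Y)$ is far and $\vec D(X,Y)\le\vec D(Y,X)$;
- $E_3$: neither $E_1$ nor $E_2$ holds.

Swapping $X$ and $Y$ maps $E_3$ into $E_1\cup E_2$. Since $X$ and $Y$ are exchangeable given $W$, we have $\Pr(E_3\mid W)\le1/2$. We bound the terms of
$$L\le\mathbb E\min\big((h_X(W))_+,t_X\big)+\sum_{i=1}^2\mathbb E\big[(h_X(W)-t_X)_+;E_i\big]+\mathbb E\big[(h_X(W))_+;E_3\big].$$

*The truncated term.* Condition on $X=x$ and integrate the tail probability. Bound it by $1$ below $t_x/612$, and by (2) above that. This gives at most $t_x/612+2r(x,x)\ln612$. By (5) and $\mathbb E\,r(X,X)\le4R$, the term is at most
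$$L/4+\Lambda+52R.$$

*The event $E_1$.* Here $Qh_X(Y)\le\kappa(X)+D(X,Y)\le t_X$. By (8), the term is at most $\Lambda$.

*The event $E_2$.* Here $D(X,Y)\le2\vec D(Y,X)$, so (7) gives
$$Qh_X(Y)\le\kappa(X)+D(X,Y)\le5\kappa(X)+2Qb_X(Y).$$
Thus $u_x=h_x-2b_x\in3\mathcal H$ satisfies $Qu_X(Y)\le t_X$ on $E_2$. By (8) and Lemma A.5, the term is at most
$$3\Lambda+2\,\mathbb E[b_X(W);E_2]\le7\Lambda+680R.$$

*The event $E_3$.* By (3),
$$(h_X(W))_+\le(h_X-Qh_X)_+(W)+4r(X,W)+\ell(W).$$
Given $X=x$, the first summand has mean at most $\lambda(x)$. Since $\Pr(E_3\mid W)\le1/2$, the term is at most
$$\Lambda+4R+L/2.$$

Adding the four bounds gives $L\le\frac34L+10\Lambda+736R$. As $L$ is finite, $L\le40\Lambda+2944R$. By (4) and Lemma A.3,
$$\mathbb E\,D(X_0,X_1)\le2L+4R\le C_0\Lambda,\qquad C_0=3\cdot10^6.\qquad∎$$

### A.4 Proofs of Lemma 2.1 and Theorems 3.1 and 3.2

*Proof of Lemma 2.1.* Fix $p$, and let $j(e)$ attain the maximum in the definition of $\dim(\mathcal M)$. The matrix
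$$M(e,e')=\frac{p_{e'}\tilde P_{e'}(j(e))}{\sum_{e''}p_{e''}P_{e''}(j(e))}$$
is substochastic and has rank at most $d$. It has at most $d$ nonzero eigenvalues, each of modulus at most one, so $\operatorname{tr}M\le d$. The sum defining $\dim(\mathcal M)$ is at most $\beta\operatorname{tr}M$. ∎

The following stopping rule is due to Lovász and Winkler (1995). We include a proof with costs.

**Lemma A.6.** *Let $\pi$ have full support, and let $\mu,\mu'$ be distributions on $S$. A run of $\pi$ started from $\mu$ can be stopped with distribution $\mu'$ at expected cost at most $\max_j(\mu-\mu')V_j$.*

*Proof.* Since $P^\pi$ is irreducible, the equation $u(I-P^\pi)=\mu-\mu'$ has a solution. By adding a multiple of the stationary distribution, we may assume that $u\ge0$ and that $u_j=0$ for some $j$.

At each visit to $s$, continue with probability $\theta_s=u_s/(u_s+\mu'_s)$, where $0/0=0$. The expected numbers of visits form the least nonnegative solution of $v=\mu+(v\theta)P^\pi$, where $v\theta$ is the entrywise product. The vector $u+\mu'$ is a solution, so $v\le u+\mu'$.

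The run therefore stops almost surely. Its final distribution $v(1-\theta)$ is at most $\mu'$, hence equal to $\mu'$. Since $(I-P^\pi)V_j=c^\pi$ off $j$ and $u_j=0$, its expected cost is at most
$$u\cdot c^\pi=u(I-P^\pi)V_j=(\mu-\mu')V_j.\qquad∎$$

In particular, $\Gamma_\pi\ge0$. Next we transfer Theorem 3.3 to prices.

**Lemma A.7.** *If $\dim(\mathcal M)\le d$, then every circulation $p$ of full support satisfies $p\cdot\Gamma_{\pi_p}\le C_1d\,(p\cdot c)$.*

*Proof.* Write $\pi=\pi_p$. By rescaling $p$ and $c$, assume that $p$ is a distribution and $p\cdot c=1$. On $S\times A$, consider the irreducible chain
$$Q\big(e,(s',a')\big)=P_e(s')\,\pi(a'\mid s').$$
Its stationary distribution is $p$. If $\bar p$ is the state marginal of $p$, then $\lambda(e)=\max_{s'}P_e(s')/\bar p(s')$. Hence $\Lambda\le d$.

The function $g_j=V_j-P^\pi V_j$ is at most $c^\pi$ and has $\bar p$-mean zero, so $\sum_s\bar p(s)|g_j(s)|\le2$. Put $h_j(e)=P_eV_j$. Then $(h_j-Qh_j)(e)=P_eg_j$. It follows that $h_j\in\mathcal H$ and $|h_j-Qh_j|\le2\lambda$. By Lemma A.1, for every $j$,
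$$h_j(e')-h_j(e)\le D(e,e')+2\lambda(e)+2\lambda(e').$$

Draw $e_0\sim p$ and $s\sim P_{e_0}$. Draw $a,a'$ independently from $\pi(\cdot\mid s)$, and set $e=(s,a)$ and $e'=(s,a')$. Then
$$p\cdot\Gamma_\pi\le1+\mathbb E\max_j\big(h_j(e')-h_j(e)\big)\le1+4\Lambda+\mathbb E\,D(e,e').$$
Both $(e_0,e)$ and $(e_0,e')$ are stationary transitions. The triangle inequality and Theorem 3.3 give $\mathbb E\,D(e,e')\le2C_0\Lambda$. ∎

*Proof of Theorem 3.2.* For $q\in\mathcal Y$, write $\pi[q]=\pi_{(q+p^\circ)/2}$. Lemma A.7 and the nonnegativity of prices give
$$q\cdot\Gamma_{\pi[q]}\le2C_1d,\qquad p^\circ\cdot\Gamma_{\pi[q]}\le2C_1d.\tag{9}$$
The map $q\mapsto\Gamma_{\pi[q]}$ is continuous on the compact convex set $\mathcal Y$. So the correspondence
$$q\mapsto\operatorname*{arg\,max}_{q'\in\mathcal Y}\ q'\cdot\Gamma_{\pi[q]}$$
has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $q$. By (9), the policy $\pi=\pi[q]$ satisfies
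$$q'\cdot\Gamma_\pi\le Cd\,(q'\cdot c)\quad\text{for every circulation }q'.\tag{10}$$

We now build the given strategy's run inside a run of $\pi$. Suppose that $s_0,\dots,s_k$ have been embedded, with $s_k$ at time $t_k$. The strategy uses its own history to decide whether to stop, and otherwise chooses an action $a_k$. Let $\pi$ take one step, and then apply the rule of Lemma A.6 with $\mu=P^\pi_{s_k}$ and $\mu'=P_{s_k,a_k}$. Define $t_{k+1}$ and $s_{k+1}$ to be the time and state at which this rule stops.

Given the past and $a_k$, the state $s_{k+1}$ has distribution $P_{s_k,a_k}$, and the segment has expected cost at most $\Gamma_\pi(s_k,a_k)$. The rules only mark times, so the underlying run is still a run of $\pi$.

Extend the strategy by returning to the distribution $\eta$ at expected cost at most $B$. Let $q'$ be the expected state-action counts of the extended strategy. They are finite because costs are positive. They form a circulation because the initial and final distributions agree. By (10), the first $t_N$ steps of $\pi$ have expected cost at most $q'\cdot\Gamma_\pi\le Cd(J+B)$. ∎

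*Proof of Theorem 3.1.* Use $\pi$ in every option. The composition follows $\pi$ until the first time $\tau$ is complete. Couple it with any strategy that completes $\tau$. A run containing that strategy's run as a subsequence also completes $\tau$, so the options finish by time $t_N$. Now take the infimum over strategies. ∎

### A.5 Proof of Theorem 4.1

For a query $q\in\mathcal Y$, (9) gives $q\cdot\hat\Gamma_{\pi[q]}\le2C_1d+1<Cd$. So the returned cut excludes $q$. A query outside $\mathcal Y$ is answered with a violated constraint of $\mathcal Y$.

Prices are computed by solving linear systems. By (9), $\Gamma_{\pi[q]}(e)\le2C_1d/p^\circ_e$. Hence every possible cut has encoding length polynomial in the input size.

We therefore have a separation oracle for an empty polyhedron defined by inequalities of polynomial encoding length. For such polyhedra, the ellipsoid method decides emptiness in oracle-polynomial time (Grötschel et al., 1988, Section 6.4). The same execution is valid for the polyhedron defined by $\mathcal Y$ and the cuts actually returned, so that polyhedron is also empty.

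By the minimax theorem, some distribution $w$ on the recorded policies satisfies $\sum_\pi w_\pi\,q\cdot\hat\Gamma_\pi\le Cd$ for all $q\in\mathcal Y$. Step 2 finds one by linear programming. Thus (10) holds on average over $\pi\sim w$. The comparison strategy does not depend on this draw, so the preceding coupling proves the cost bound. ∎

### A.6 Proof of Theorem 5.1

**(a)** Let $m=\lfloor d/2\rfloor$ and $S=\mathbb Z_m\times\{0,1\}$. From layer $i$, two unit-cost actions lead deterministically to the two states of layer $i+1$. The rank is $2m\le d$.

In each round, request the next layer and then a uniformly random single state of that layer. With knowledge of the task, a round costs $1$. An online controller is in the wrong state with probability $1/2$, and must then go around the cycle. Its expected cost per round is at least $1+m/2\ge d/4$. Letting the number of rounds grow proves the claim.

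**(b)** There is one action. It costs $1$ and leads to a uniformly random state. The subtasks are the complements of single states. By always excluding the current state, the adversary forces at least one step per subtask.

Now divide a fixed task into blocks of $n/2$ subtasks. Within a block, each step reaches, with probability at least $1/2$, a state that the block never excludes. The options then take no more steps in that block. Their expected cost is at most $2\lceil2k/n\rceil\le4k/n+2$.

**(c)** Take states $a,b,z$, with initial state $a$ and deterministic moves between all pairs. Moves within $\{a,b\}$ cost $\varepsilon<1$, and all others cost $1$. Let $F_1=\{b,z\}$, $F_2=\{a,z\}$ and $F_3=\{a\}$. Consider deterministic options that complete every task.

If their run on $F_1F_2$ avoids $z$, it ends at $a$. They then pay at least $2k\varepsilon$ on $(F_1F_2)^k$, whose optimum is at most $1$. Otherwise they pay at least $2k$ on $(F_1F_2F_3)^k$, whose optimum is at most $2k\varepsilon$. In either case the ratio is at least $1/\varepsilon$.

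**(d)** Take states $o,a,b$, with initial state $o$ and deterministic moves between all pairs. Moves out of $o$ cost $\varepsilon$, and all others cost $1$. In each round, request $\{a,b\}$ and then one of $\{a\}$ and $\{b\}$ uniformly at random. Completing a singleton triggers a jump to $o$. The optimum pays $\varepsilon$ per round, while every online controller pays at least $1/2$ in expectation.

For subtask-dependent costs, replace the jump by a third subtask $\{o\}$, during which all moves cost $\varepsilon$. The optimum now pays $2\varepsilon$ per round, and the online lower bound is unchanged. ∎
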